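# How Large Can the Critic Be? A Sharp Threshold for Wasserstein GAN Synthetic Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional synthetic controls can be estimated by a Wasserstein GAN whose critic is trained with a gradient penalty. We determine how large that critic may be. The treated unit has $n$ observations, and each of a fixed number of donors has $m$. We assume bounded, compactly supported densities on $\mathbb R^d$, a connected treated support, an identified interior mixture, a small entropy weight, and a ReLU critic optimized to a near-global maximum. For $d\ge3$, the critical number of nonzero network parameters is $M=\max(n,m)$. With $M^{1-\varepsilon}$ parameters and a sufficiently large fixed depth, the estimator is consistent, even if the network is far larger than the smaller sample. With $M^{1+\varepsilon}$ parameters and the same depth, it is inconsistent for an open dense set of donor pools. There is no threshold for $d\le2$, and raising the penalty exponent to $d$ removes it in higher dimensions. Above the threshold, for $d\ge4$, $n=m$ and optimization error $o(1/n)$, we prove root-$n$ central limit theorems for the loss and, under a rank condition, for the weights around an interior limit. That limit is generically not the true weight vector.

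## 1. Introduction

The synthetic control method of Abadie, Diamond and Hainmueller (2010) represents a treated unit as a convex combination of untreated donors. Gunsilius (2023) extended it from means to distributions. Liu (2026) proposed mixing the donor laws themselves and choosing the weights by the Wasserstein-1 distance. This is attractive for multivariate outcomes, which have no canonical quantile function. The distance is computed by a neural critic, with the gradient penalty of Gulrajani et al. (2017) in place of the Lipschitz constraint.

This leaves a gap between theory and algorithm. Liu's consistency theorem concerns the exact Wasserstein distance. The accompanying normality theorem asks for a network that is rich enough to approximate the Kantorovich potential but whose complexity grows slowly enough. Neither theorem involves the penalty. A researcher therefore cannot tell how large the network may be, or whether the penalty itself prevents overfitting.

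Three answers are plausible. Let $n$ be the treated sample size and $m$ the sample size of each donor. A critic that is merely bounded can separate the samples with about $\min(n,m)$ parameters, by placing a spike on each point of the smaller one. The penalty is evaluated on all treated–donor segments, and defeating it one segment at a time takes about $nm$ parameters. Finally, if the penalty acted as a true Lipschitz constraint, size would be irrelevant.

We show that for $d\ge3$ the answer is instead $M=\max(n,m)$. We work with bounded, compactly supported densities, a connected treated support, a fixed penalty coefficient, and critics that nearly maximize their objective. Statements about consistency also assume an identified interior mixture and a small entropy weight.

Our first contribution is consistency below the threshold. A network with $W$ parameters and depth $L$, rich enough to approximate Lipschitz functions, gives consistent weights whenever $WL\log W=o(M)$. The smaller sample may grow arbitrarily slowly. The penalty lets us evaluate the critic a short way along the segments, where the larger sample smooths the smaller one.

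Our second contribution is a matching failure. A bounded-depth network with $M^{1+\varepsilon}$ parameters can control all the segments separately, although there may be order $M^2$ of them. It finds the segment containing its input by sorting the directions from that input to the data points. We then show that, for every admissible treated law, the resulting estimator is inconsistent for generic donors.

Our third contribution is the distribution theory above the threshold. Suppose $d\ge4$, $n=m$, and the optimization error is $o(1/n)$. Then the loss is root-$n$ asymptotically normal with no upper bound on network size. So are the weights, if they converge to an interior point with a nonsingular Jacobian. Stable Gaussian behavior is therefore no evidence that the estimator is correctly centered.

Section 2 reviews related work. Section 3 sets out the model. Section 4 defines the estimator and determines what a large critic computes. Section 5 gives the statistical results, and Section 6 concludes. Proofs are in the Appendix.

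## 2. Literature Review

The statistical theory of adversarial estimation mostly gives sufficient conditions on the discriminator class. Arora et al. (2017) bound the generalization error by the number of parameters. Biau, Sangnier and Tanielian (2021) study Wasserstein GANs whose critics are Lipschitz by construction. Kaji, Manresa and Pouliot (2023) obtain parametric inference under complexity conditions on the discriminator. These results do not treat the sampled gradient penalty. We are not aware of an earlier matching upper and lower bound on network size for it.

A second literature asks what the penalized objective computes. Stanczuk et al. (2021) give empirical evidence that it is not the Wasserstein distance. Milne and Nachman (2022) prove that, for population densities and the one-sided penalty, it is a congested transport cost. That cost vanishes when the two laws agree. Petzka, Fischer and Lukovnikov (2018) consider penalizing difference quotients and note the resemblance to quadratically regularized transport. Their difference-quotient penalty is the function $\psi_r$ below, which in our setting acts on two separate potentials.

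Our limit theory is related to work on regularized transport. González-Sanz, del Barrio and Nutz (2025) prove central limit theorems for quadratic regularization with quadratic cost and convex supports. Our problem has a nonsmooth cost, a weight that is singular on the diagonal, and no convex structure in its active set. We use quadratic growth of the dual, as Rigollet and Stromme (2025) do for entropic transport, and control the kinks by a four-point inequality.

Two further ideas are borrowed. The role of a penalty exponent at least as large as the dimension is familiar from $p$-Laplacian learning (El Alaoui et al., 2016). Our network combines classical parallel sorting (Batcher, 1968; Leighton, 1985) with the device of Lu et al. (2021), who take medians over shifted inputs to repair the errors of a continuous quantizer.

## 3. The Econometric Framework

### 3.1 Setup and Notation

Liu's procedure estimates weights period by period and then averages them, so we study one pre-treatment period. The treated law is $P_0$ and the donor laws are $P_1,\dots,P_J$, all on $\mathbb R^d$, with $J\ge2$ fixed. We observe independent i.i.d. samples, of size $n$ from $P_0$ and of size $m$ from each donor. Their empirical measures are $\hat P_j$. Write
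$$N=\min(n,m),\qquad M=\max(n,m),\qquad P_\lambda=\sum_{j=1}^J\lambda_jP_j,\qquad \hat P_\lambda=\sum_{j=1}^J\lambda_j\hat P_j .$$
All limits are taken as $N\to\infty$, with no restriction on $M/N$ unless stated.

Weights lie in $\Delta_\tau=\{\lambda:\lambda_j\ge\tau,\ \sum_j\lambda_j=1\}$, where the floor $\tau\in(0,1/J)$ is fixed and may be arbitrarily small. The regularizer is $\eta\Omega(\lambda)$, with $\Omega(\lambda)=\sum_j\lambda_j\log\lambda_j$ and $\eta>0$ fixed. Let $\Pi$ be the orthogonal projection of $\mathbb R^J$ onto the vectors that sum to zero.

**Assumption 1 (Regular Outcomes).** Each of $P_0,\dots,P_J$ has a bounded density $p_j$ and compact support. The support of $P_0$ is connected.

We write $D$ for the diameter of the union of the supports.

### 3.2 Identification

**Assumption 2 (Exact Fit).** The donors are affinely independent, and $P_0=P_{\lambda^\circ}$ with $\min_j\lambda^\circ_j>\tau$. Moreover,
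$$\eta\,|\Pi\log\lambda^\circ|<c_0:=\inf_{\lambda\ne\lambda^\circ}\frac{W_1(P_\lambda,P_0)}{|\lambda-\lambda^\circ|}.$$

Affine independence gives $c_0>0$, so the last condition holds for small $\eta$. Convexity of $\Omega$ yields
$$W_1(P_\lambda,P_0)+\eta\Omega(\lambda)-\eta\Omega(\lambda^\circ)\ \ge\ \big(c_0-\eta|\Pi\log\lambda^\circ|\big)\,|\lambda-\lambda^\circ|. \tag{1}$$
Thus $\lambda^\circ$ is exactly Liu's regularized estimand. The inconsistency found below is relative to that estimand and cannot be attributed to entropic shrinkage.

## 4. Estimation and Computation

### 4.1 The Penalized Estimator

Let $\mathcal F(W,L)$ be the class of ReLU networks $\mathbb R^d\to\mathbb R$ with at most $L$ hidden layers and at most $W$ nonzero weights and biases. Both $W$ and $L$ may depend on the sample sizes. At a kink, $\nabla f$ denotes the gradient of any adjacent affine piece, chosen measurably. For a fixed $\zeta>0$, the critic maximizes
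$$\mathcal L(\lambda,f)=\int f\,d\hat P_0-\int f\,d\hat P_\lambda-\zeta\iint\!\int_0^1\big(|\nabla f((1-t)x+ty)|-1\big)^2dt\,d\hat P_0(x)\,d\hat P_\lambda(y). \tag{2}$$
The loss is $\hat V(\lambda)=\sup_{f\in\mathcal F(W,L)}\mathcal L(\lambda,f)$. Fix tolerances $\nu_N>0$ with $\nu_N\to0$. A critic is *near-optimal at* $\lambda$ if $\mathcal L(\lambda,f)\ge\hat V(\lambda)-\nu_N$.

The weights respond to the scores $s_j(f)=\int f\,d\hat P_0-\int f\,d\hat P_j$. Define
$$\mathcal B(s)=\arg\min_{\lambda\in\Delta_\tau}\{\lambda\cdot s+\eta\Omega(\lambda)\}.$$
When the floor is slack, $\lambda=\mathcal B(s)$ says that the mirror descent update in Liu's Section 4.4 is at rest.

**Definition.** The estimator is any $\hat\lambda$ satisfying $\hat\lambda=\mathcal B(\hat s)$, where $\hat s$ is a convex combination of the scores of critics that are near-optimal at $\hat\lambda$.

A single critic is a special case. Allowing averages guarantees existence. Indeed, $\mathcal L$ is affine in $\lambda$, so the finite convex function $\hat V$ is continuous on $\Delta_\tau$. A critic within $\nu_N/2$ of the optimum at one $\lambda$ is therefore near-optimal nearby. A partition of unity gives a continuous choice $\hat s(\lambda)$, and Brouwer's theorem applies to $\mathcal B\circ\hat s$. Our results hold for every choice of $\hat\lambda$, in outer probability if necessary.

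### 4.2 What a Large Critic Computes

Write $r=|x-y|$ and $\psi_r(a)=\zeta(|a|/r-1)_+^2$. Call a function of the form $\theta(x,y)=u(x)-v(y)$ a *difference*. Define
$$\Phi_{P,Q}(\theta)=\iint[\theta-\psi_r(\theta)]\,dP\,dQ,\qquad R(P,Q)=\sup_\theta\Phi_{P,Q}(\theta), \tag{3}$$
where the supremum is over square-integrable differences.

The average of $|\nabla f|$ on $[x,y]$ is at least $|f(x)-f(y)|/r$. With $\theta_f(x,y)=f(x)-f(y)$, Jensen's inequality therefore gives, for every critic,
$$\mathcal L(\lambda,f)\le\Phi_{\hat P_0,\hat P_\lambda}(\theta_f)\le R(\hat P_0,\hat P_\lambda). \tag{4}$$
The next theorem shows that networks of nearly linear size already reach this ceiling.

**Theorem 1 (Saturation).** *Suppose Assumption 1 holds and $d\ge3$. For every $\varepsilon>0$ there is $L_0=L_0(\varepsilon,d)$ such that, if $W\ge M^{1+\varepsilon}$ and $L\ge L_0$, then with probability tending to one,*
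$$R(\hat P_0,\hat P_\lambda)-M^{-2}\le\hat V(\lambda)\le R(\hat P_0,\hat P_\lambda)\qquad\text{for all }\lambda\in\Delta_\tau .$$
*The same holds if $W\ge M(\log M)^C$ and $L\ge(\log M)^C$, for a constant $C=C(d)$.*

*Proof.* See Appendix A.

We call the critic class *saturated* if $d\ge3$ and one of these two size conditions holds.

## 5. Mathematical Properties

### 5.1 Consistency

**Theorem 2 (Consistency).** *Suppose Assumptions 1 and 2 hold, $W\to\infty$, and $L\ge\lceil\log_2(d+1)\rceil$. Then $\hat V(\lambda^\circ)\to0$ and $\hat\lambda\to\lambda^\circ$ in probability in each of the following cases:*

1. *$WL\log W=o(M)$.*
2. *$d\le2$, with no upper bound on $W$ or $L$.*
3. *The squared penalty in (2) is replaced by $\big||\nabla f|-1\big|^q$ with $q\ge\max(d,2)$, with no upper bound on $W$ or $L$.*

*Proof.* See Appendix B.

Case 1 permits networks that can interpolate arbitrary labels on the smaller sample. Case 2 is relevant to reading Liu's numerical evidence: all of those simulations, and the application, have $d\le2$.

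### 5.2 Inconsistency and the Sharp Threshold

For $d\ge3$, Appendix C shows that $\Phi_{P_0,P_\lambda}$ has a unique maximizer $\theta_\lambda$, which is continuous. Define
$$g_j(\lambda)=\iint\theta_\lambda\,dP_0\,dP_j,\qquad \mathcal E=\{\lambda\in\Delta_\tau:\lambda=\mathcal B(g(\lambda))\}.$$
The map $g$ is Lipschitz, so $\mathcal E$ is compact and nonempty.

**Theorem 3 (Generic Inconsistency).** *Suppose Assumption 1 holds and the critic class is saturated.*

*(a) In probability, $\operatorname{dist}(\hat\lambda,\mathcal E)\to0$, and for each $\lambda\in\Delta_\tau$,*
$$\hat V(\lambda)\to R(P_0,P_\lambda)\ \ge\ \Big(4\zeta\iint r^{-2}\,dP_0\,dP_\lambda\Big)^{-1}>0 .$$

*(b) Suppose Assumption 2 also holds. There is a nonconstant continuous function $u^\circ$ on the support of $P_0$, depending only on $P_0$ and $\zeta$, such that $\lambda^\circ\in\mathcal E$ if and only if*
$$\int u^\circ\,dP_j+\eta\log\lambda^\circ_j\quad\text{is the same for all }j. \tag{5}$$
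*If (5) fails, then $\mathbb P(|\hat\lambda-\lambda^\circ|\ge c)\to1$ for some $c>0$. For fixed $P_0,\lambda^\circ,\eta,\zeta$, condition (5) fails on an open dense set, in total variation, of the donor pools that satisfy the two assumptions.*

*Proof.* See Appendix C.

Theorems 2 and 3 together give the threshold.

**Corollary (Sharp Threshold).** *Suppose Assumptions 1 and 2 hold, $d\ge3$, and (5) fails. Let $W=\lceil M^a\rceil$ with $a>0$ and $a\ne1$. Let the depth be fixed and sufficiently large in terms of $a$ and $d$. Then $\hat\lambda$ is consistent if and only if $a<1$. For depth equal to a sufficiently large power of $\log M$, the critical size is $M$ up to powers of $\log M$.*

### 5.3 Asymptotic Normality

For $d\ge4$, Appendix D shows that $g$ is differentiable in the relative interior of $\Delta_\tau$. Call an interior point $\lambda^\dagger\in\mathcal E$ *regular* if
$$H=\Pi\big(Dg(\lambda^\dagger)+\eta\operatorname{diag}(1/\lambda^\dagger)\big)$$
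is invertible on the vectors that sum to zero.

**Theorem 4 (Asymptotic Normality).** *Suppose Assumption 1 holds, $d\ge4$, $n=m=N$, and the critic class is saturated.*

*(a) For each $\lambda\in\Delta_\tau$, $\sqrt N\big(\hat V(\lambda)-R(P_0,P_\lambda)\big)\Rightarrow\mathcal N(0,\sigma_\lambda^2)$. With $k=\theta_\lambda-\psi_r(\theta_\lambda)$,*
$$\sigma^2_\lambda=\operatorname{Var}_{P_0}\!\Big(\int k(X,y)\,dP_\lambda(y)\Big)+\sum_{j=1}^J\lambda_j^2\operatorname{Var}_{P_j}\!\Big(\int k(x,Y)\,dP_0(x)\Big).$$

*(b) Suppose $\nu_N=o(1/N)$ and $\hat\lambda$ converges in probability to a regular point $\lambda^\dagger$. Then*
$$\sqrt N(\hat\lambda-\lambda^\dagger)\Rightarrow\mathcal N\big(0,\ H^{-1}\Pi\,\Xi\,\Pi H^{-\top}\big),$$
*with $\Xi$ given in (D4). The limits in (a) and (b) may be degenerate.*

*Proof.* See Appendix D.

**Remark (The Hypotheses of Part (b)).** Convergence is automatic when $\mathcal E$ is a single point. The map $g$ is bounded, Lipschitz and independent of $\eta$, while $\mathcal B$ is $1/\eta$-Lipschitz. Hence for large $\eta$ the set $\mathcal E$ is a single regular point. When $\lambda^\circ$ is uniform, Assumption 2 allows every $\eta$. There are thus correctly specified designs in which the estimator is root-$N$ normal around the wrong weights.

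## 6. Conclusion

Under our assumptions, the gradient penalty gives real but limited protection against overfitting in dimension three and above. It raises the admissible size of the critic from the smaller sample size to the larger one. Beyond that size the estimator is generically inconsistent, although it can remain root-$N$ stable. Consistency is restored by keeping the critic below the threshold or by raising the penalty exponent to the dimension.

These results have three limits. They concern near-global maximizers of (2), and we do not claim that gradient training finds them. Size is measured by nonzero parameters, and our saturating networks are wide and sparse, so the critical width of a fully connected network is not determined. Finally, we do not obtain the limit law for $d=3$.

## Appendix A: Proof of Theorem 1 (Saturation)

Throughout the appendices, $c$ and $C$ are positive constants that do not depend on the sample sizes or on $\lambda\in\Delta_\tau$. For measures carried by the supports, with $\|\cdot\|$ the norm of $L^2(P\otimes Q)$,
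$$\Phi_{P,Q}(\theta)\le\|\theta\|-\zeta(\|\theta\|/D-1)_+^2. \tag{A1}$$
Since $\Phi_{P,Q}(0)=0$, every maximizer has $\|\theta\|\le C$. We normalize differences by $\int u\,dP=0$, so that $\|\theta\|^2=\|u\|^2+\|v\|^2$.

The upper bound in the theorem is (4). We prove the lower bound. A *segment* means one that joins a treated observation to a donor observation.

**Step 1: General Position.** Put $\sigma=M^{-5}$ and $\delta=M^{-20}$. Since $d\ge3$ and the densities are bounded, a sample point lies within $\sigma$ of the affine hull of three given others with probability $O(\sigma)$. There are $O(M^4)$ quadruples. Hence, with probability tending to one, any four distinct sample points satisfy
$$\Big|\sum_{i=1}^4c_iz_i\Big|\ge\sigma\max_i|c_i|\qquad\text{whenever }\sum_ic_i=0. \tag{A2}$$
We work on this event. Sample points are $\sigma$-separated, and each is at distance at least $\sigma$ from every segment of which it is not an endpoint.

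The *core* of a segment $e=[x,y]$ consists of its points at sup-norm distance at least $\delta$ from both endpoints. A core point $z=(1-t)x+ty$ has $\min(t,1-t)\ge\delta/D$. Any other segment lacks $x$ or $y$ as an endpoint. By (A2), $z$ is therefore at distance at least $\xi=\sigma\delta/D$ from every other segment, and hence from every sample point. Note that $\xi\asymp M^{-25}$.

**Step 2: The Target on Each Segment.** Fix $\lambda$ and a maximizer $u-v$ of $\Phi_{\hat P_0,\hat P_\lambda}$. Put $\varphi_p=u(p)$ at treated points and $\varphi_p=v(p)$ at donor points. Each atom has mass at least $\tau/M$, so $|\varphi_p|\le C\sqrt M\le M$ for large $M$.

For $e=[x,y]$, put $a=(\varphi_x-\varphi_y)/r$ and $w=(x-y)/r$. Let $w^\perp$ be the normalized projection, onto the orthogonal complement of $w$, of the first coordinate vector not parallel to $w$. Consider the affine function with value $\varphi_x$ at $x$ and gradient
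$$aw+\sqrt{(1-a^2)_+}\;w^\perp .$$
It has value $\varphi_y$ at $y$, and its gradient has norm $\max(1,|a|)$. Its coefficients are a fixed semialgebraic function of $(x,y,\varphi_x,\varphi_y)$, defined over $\mathbb Q$.

Let $\gamma\asymp M^{-60}$ be a power of two. Round the data to precision $\gamma$, apply this function, and round its output down to precision $\gamma$. The resulting affine function $\ell_e$ satisfies
$$|\ell_e(x)-\varphi_x|\le\delta,\qquad|\ell_e(y)-\varphi_y|\le\delta,\qquad\big||\nabla\ell_e|-\max(1,|a|)\big|\le\delta, \tag{A3}$$
because each error is $O(\gamma M/\sigma^2)$. This does not require $w^\perp$ to be continuous in the data.

**Step 3: Arithmetic and Sorting in Bounded Depth.** Numbers are stored as strings of $O(\log M)$ bits. The rounded data enter the network as biases. Let $b\asymp M^{\varepsilon/2}$ be a power of two, and let $\tilde O$ hide powers of $\log M$. We use four constructions.

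*Gates.* For an integer $k$, we have $\mathbf 1\{k\ge1\}=k_+-(k-1)_+$. Thus ReLU units compute integer threshold gates exactly, including AND and OR of any fan-in. For a bit $\beta$ and a real $|t|\le C$,
$$\beta t=(t-C(1-\beta))_+-(-t-C(1-\beta))_+ .$$
So an affine function with stored coefficients can be evaluated exactly at a bounded real input.

*Semialgebraic functions.* After clearing denominators, a fixed rational polynomial in stored numbers is an integer combination of $\tilde O(1)$ products of bits. Its sign is therefore computed in bounded depth and size $\tilde O(1)$. For a fixed semialgebraic function $A$ over $\mathbb Q$, the condition $A(\cdot)\ge t$ is a Boolean combination of such signs. If $|A|\le M^C$, its rounded value has $O(1/\varepsilon)$ digits in base $b$. We find these in turn, testing all $b$ candidates for each digit in parallel. The depth is bounded and the size is $\tilde O(b)$.

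*Sorting.* A list of $k$ stored records can be sorted in bounded depth and size $\tilde O(k^2)$: compare all pairs, add the comparisons to obtain ranks, and select by rank. Leighton's (1985) columnsort sorts $kl$ items, where $l\mid k$ and $k\ge2(l-1)^2$, in four rounds separated by fixed permutations. Each round sorts at most $l+1$ disjoint groups of $k$ items, some of them dummies. After padding, this reduces sorting $O(M)$ records to sorting groups of size $O(M^{2/3})$. A bounded number of recursions reduces the groups to size at most $b$. Hence $O(M)$ records are sorted in bounded depth and size $\tilde O(Mb)$.

*Reading a real input.* Consider the $2d+1$ grids $\gamma(\mathbb Z+k/(2d+1))$, $0\le k\le2d$. Call $k$ *good* for $z\in\mathbb R^d$ if every coordinate of $z$ is at distance at least $\gamma/(4d+2)$ from the $k$th grid. Each coordinate spoils at most one $k$, so at least $d+1$ values are good. For a good $k$, a sufficiently steep two-unit ramp compares a coordinate with a grid point exactly. The digit search then produces a stored point $\tilde z$ with $|\tilde z-z|=O(\gamma)$, for $z$ in a fixed bounded set.

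**Step 4: Finding the Segment.** We build a network $F$ that equals $\ell_e$ on the $\gamma$-neighborhood of the core of $e$, for every $e$ at once.

Let $z_0$ be in the core of $e=[x,y]$. For each treated point $x'$ and each donor point $y'$, define
$$\alpha_{x'}=\frac{z_0-x'}{|z_0-x'|},\qquad\beta_{y'}=\frac{y'-z_0}{|y'-z_0|}.$$
Then $\alpha_x=\beta_y$. For any other pair, put $d_1=|z_0-x'|$ and $d_2=|y'-z_0|$. The point
$$z_0+\frac{d_1d_2}{d_1+d_2}(\beta_{y'}-\alpha_{x'})$$
lies on $[x',y']$, so Step 1 gives $|\alpha_{x'}-\beta_{y'}|\ge\xi/D\asymp M^{-25}$.

Now let $|z-z_0|\le\gamma$, and suppose $z$ is read with a good $k$. Computing the directions from $\tilde z$ and the rounded data changes them by $O(\gamma/\xi)=O(M^{-35})$. Take a power of two $\mu\asymp M^{-26}$. Consider the $d+1$ partitions of $\mathbb R^d$ into cubes of side $\mu$, shifted diagonally by multiples of $\mu/(d+1)$. No partition puts a wrong treated–donor pair in one cube. Each coordinate separates the correct pair in at most one partition, so some partition puts that pair in one cube.

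For each partition, form one record per sample point. The record contains the index of the cube holding that point's direction, a treated or donor flag, and the rounded $(p,\varphi_p)$. Sort the records by cube and flag. Adjacent records with the same cube and different flags can only be $x$ and $y$, and they occur in at least one partition. A masked OR over all positions and partitions extracts their data. From these data the network computes the coefficients of $\ell_e$, and then $\ell_e(z)$.

Run this procedure for all $2d+1$ values of $k$, and let $F$ be the median of the outputs. The median is a fixed piecewise affine function. A majority of the outputs equal $\ell_e(z)$, so $F(z)=\ell_e(z)$.

**Step 5: Gluing at the Endpoints.** Put $K=16\sqrt d\,M/\sigma$ and $k_p(z)=K(|z-p|_\infty-\delta)_+$. Summing over all sample points, define
$$F^+=3M-\sum_p(3M-\varphi_p-k_p)_+,\qquad F^-=-3M+\sum_p(3M+\varphi_p-k_p)_+,$$
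and set $f=\min(F^+,\max(F^-,F))$. The terms indexed by $p$ vanish outside the ball of radius $\sigma/2$ about $p$, so they have disjoint supports. On $e=[x,y]$, only the terms of $x$ and $y$ can be nonzero. There are three cases for $z\in e$.

- If $|z-x|_\infty<\delta$, then $F^+=F^-=\varphi_x$ near $z$. So $f(x)=\varphi_x$, and $\nabla f(z)=0$. The same holds at $y$.
- If $z$ is at sup-norm distance at least $3\delta$ from both endpoints, then $|\ell_e(z)|<3M$ and
$$|\ell_e(z)-\varphi_x|\le\delta+\frac{3M\sqrt d}{\sigma}|z-x|_\infty<\frac23K|z-x|_\infty\le k_x(z).$$
The same bound holds for $y$. Hence $F^-<\ell_e<F^+$ and $f=\ell_e$ near $z$.
- At the remaining points, $F=\ell_e$ nearby, and $f$ is locally $K$-Lipschitz.

The first and third cases occupy a fraction $O(\delta/\sigma)$ of $e$. They contribute $O(K^2\delta/\sigma)=O(M^{-3})$ to its penalty. By (A3), the second case contributes at most $\psi_r(\varphi_x-\varphi_y)+O(M^{-3})$. Therefore $\mathcal L(\lambda,f)\ge R(\hat P_0,\hat P_\lambda)-O(M^{-3})$.

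Carrying signals through layers multiplies the size by at most a constant times the depth. Thus $f$ has depth bounded in terms of $\varepsilon$ and $d$, and size $\tilde O(M^{1+\varepsilon/2})$.

For the second assertion, take $b=2$ and use Batcher's (1968) network, which sorts $O(M)$ items with $O(\log^2M)$ layers of comparators. The size is then $\tilde O(M)$ and the depth is $\tilde O(1)$. ∎

## Appendix B: Proof of Theorem 2 (Consistency)

Let $q$ be the penalty exponent. Case 2 is Case 3 with $q=2$. Write $\hat Q=\hat P_{\lambda^\circ}$ and $z_t=(1-t)x+ty$.

**Step 1: A Lower Bound on the Loss.** On the supports, any 1-Lipschitz function $\phi$ is uniformly approximated by
$$z\mapsto\min_p\Big[\phi(p)+\max_w\,w\cdot(z-p)\Big],$$
where $p$ and $w$ run over fine finite nets of the supports and of the unit sphere. Every affine piece has unit gradient, so the penalty is zero.

Every continuous piecewise affine function on $\mathbb R^d$ is a ReLU network with at most $\lceil\log_2(d+1)\rceil$ hidden layers (Arora et al., 2018). By the Arzelà–Ascoli theorem, finitely many such networks approximate all $\phi$, up to constants, to any given accuracy. Since $W\to\infty$, Kantorovich duality and the law of large numbers give
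$$\hat V(\lambda)\ge W_1(P_0,P_\lambda)-o_P(1)\quad\text{uniformly in }\lambda. \tag{B1}$$

**Step 2: Reduction.** Let $\mathcal A$ be the set of critics with $\mathcal L(\lambda,f)\ge-1$ for some $\lambda\in\Delta_\tau$. By (B1), it contains all near-optimal critics with probability tending to one. We claim that
$$\sup_{f\in\mathcal A}\Big|\int f\,d(\hat P_0-\hat Q)\Big|=o_P(1). \tag{B2}$$
This and (B1) give $\hat V(\lambda^\circ)\to0$. They also give
$$W_1(P_0,P_{\hat\lambda})+\eta\Omega(\hat\lambda)-o_P(1)\le\hat\lambda\cdot\hat s+\eta\Omega(\hat\lambda)\le\lambda^\circ\cdot\hat s+\eta\Omega(\lambda^\circ)=\eta\Omega(\lambda^\circ)+o_P(1).$$
Consistency then follows from (1). It remains to prove (B2).

Let $f\in\mathcal A$, and let $G$ be the $L^q(dt\otimes\hat P_0\otimes\hat P_\lambda)$ norm of $|\nabla f(z_t)|$. Then $-1\le DG-\zeta(G-1)_+^q$, so $G\le C$. Since $\hat Q\le\hat P_\lambda/\tau$, integration along segments gives
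$$\iint\Big|\frac{\theta_f}{r}\Big|^q d\hat P_0\,d\hat Q\le C,\qquad\iint|f(z_t)-f(z_{t'})|^2\,d\hat P_0\,d\hat Q\le C|t-t'|. \tag{B3}$$
Let $\hat\mu_t$ be the law of $z_t$ under $\hat P_0\otimes\hat Q$. Subtract a constant so that $\int f\,d\hat P_0=0$. Then (B3) gives $\int f^2d\hat\mu_t\le C$ for all $t\in[0,1]$.

**Step 3: Case 1.** Fix $t\in(0,1)$ and $T>0$. Use (B3) to move to $\hat\mu_t$ and $\hat\mu_{1-t}$, truncate $f$ at $\pm T$, and integrate over levels. This gives
$$\Big|\int f\,d(\hat P_0-\hat Q)\Big|\le C\sqrt t+\frac CT+2T\sup_A|\hat\mu_t(A)-\hat\mu_{1-t}(A)|,$$
where $A$ ranges over the superlevel sets of networks in $\mathcal F(W,L)$. The law $\mu_t$ of $z_t$ under $P_0\otimes P_0$ satisfies $\mu_t=\mu_{1-t}$. It therefore suffices to show that $\sup_A|\hat\mu_t(A)-\mu_t(A)|=o_P(1)$ for each fixed $t\in(0,1)$.

Suppose $M=m$. The sets $\{y:z_t\in A\}$, as $x$ and $A$ vary, are positivity sets of networks with $O(W)$ parameters and depth at most $L$. For one architecture their VC dimension is $O(WL\log W)$ (Bartlett et al., 2019). There are $W^{O(W)}$ architectures, so the same bound holds for the union. This is $o(m)$. By the VC inequality, replacing $\hat Q$ by $P_{\lambda^\circ}=P_0$ changes $\hat\mu_t(A)$ by $o_P(1)$, uniformly in $A$.

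The resulting measure has density
$$z\mapsto\int t^{-d}p_0\Big(\frac{z-(1-t)x}{t}\Big)\,d\hat P_0(x).$$
This is an average of $n$ i.i.d. bounded functions supported in a common compact set. It converges in $L^1$, in probability, to the density of $\mu_t$, regardless of the class of sets $A$. If $M=n$, exchange the roles of the two samples. This proves (B2).

**Step 4: Cases 2 and 3.** Let $q'=q/(q-1)\in(1,2]$. Define
$$\pi_k(x,y)=\sum_B\frac{\mathbf 1_B(x)\mathbf 1_B(y)}{P_0(B)},$$
where $B$ runs over the $O(2^{kd})$ dyadic cubes of side $2^{-k}$ with positive mass. Both $P_0$-marginals of $\pi_k$ equal one. Since $q\ge d$,
$$\iint(r\pi_k)^{q'}dP_0\,dP_0\le C2^{-kq'}\sum_BP_0(B)^{2-q'}\le C2^{-kq'+kd(q'-1)}\le C.$$
Also $r\pi_k\to0$ pointwise, so $r\pi_k\to0$ weakly in $L^{q'}$. By Mazur's lemma, for each $\epsilon>0$ some finite convex combination $\pi$ of the $\pi_k$ has $\|r\pi\|_{q'}\le\epsilon$.

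The kernel $\pi$ is constant on finitely many products of cubes, so its empirical marginals converge uniformly to one. Hence, uniformly on $\mathcal A$,
$$\int f\,d(\hat P_0-\hat Q)=\iint\pi\,\theta_f\,d\hat P_0\,d\hat Q+o_P(1).$$
By Hölder's inequality and (B3), the right side is at most $C\epsilon+o_P(1)$ in absolute value. This proves (B2). ∎

## Appendix C: Proof of Theorem 3 (Generic Inconsistency)

Let $d\ge3$, let $S$ be the support of $P_0$, and let $T$ be the union of the donor supports. We use
$$\psi_r'(a)=2\zeta\operatorname{sgn}(a)\frac{(|a|-r)_+}{r^2},\qquad\Big|\psi_r'(a)-\frac{2\zeta a}{r^2}\Big|\le\frac{2\zeta}r .$$
The function $k_0(z)=|z|^{-2}\mathbf 1\{|z|\le D\}$ belongs to $L^{4/3}(\mathbb R^d)$.

### C.1 The Population Problem

**Lemma 1.** *For each $\lambda\in\Delta_\tau$, $\Phi_{P_0,P_\lambda}$ has a maximizer $\theta_\lambda$. These maximizers are uniformly bounded and equicontinuous on $S\times T$. The kernel $\pi_\lambda=\psi_r'(\theta_\lambda)$ satisfies*
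$$\int\pi_\lambda(x,y)\,dP_\lambda(y)=1\ \ (x\in S),\qquad\int\pi_\lambda(x,y)\,dP_0(x)=1\ \ (y\in T). \tag{C1}$$
*There is $\kappa>0$ such that every $x$-section of $\{\min(\theta_\lambda-r,\,r)\ge3\kappa\}$ has $P_\lambda$-mass at least $\kappa$, and every $y$-section has $P_0$-mass at least $\kappa$.*

*Proof.* Differences form a closed subspace of $L^2$. The functional is concave, upper semicontinuous by Fatou's lemma, and coercive by (A1). So a maximizer $u-v$ exists, with $\|u\|_2,\|v\|_2\le C$. Since $|\psi_r'|\le\psi_r+\zeta r^{-2}$, we may differentiate along bounded differences. This gives (C1) almost everywhere.

As $\int r^{-2}dP_\lambda\ge D^{-2}$, the first equation gives $|u|\le C(1+k_0*(|v|p_\lambda))$, where $p_\lambda$ is the density of $P_\lambda$. The second gives the analogous bound for $v$. Two applications of Young's inequality improve the $L^2$ bounds to $L^4$ and then to $L^\infty$.

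Define $I(x,a)=\int\psi'_r(a-v(y))\,dP_\lambda(y)$. It is nondecreasing in $a$, at most $0$ for $a\le-C$, and at least $2$ for $a\ge C$. For bounded $a$, it has a modulus of continuity in $(x,a)$ that is independent of $\lambda$, because $r^{-2}$ is uniformly integrable.

Suppose $I(x,a)=1$. For small $\kappa$, the set where $\min(a-v-r,\,r)<3\kappa$ contributes at most $1/2$ to the integral. By uniform integrability its complement has mass at least $\kappa$, after decreasing $\kappa$ if necessary. Consequently
$$I(x,a+t)\ge1+2\zeta\kappa t/D^2\qquad(t\ge0).$$
The root of $I(x,\cdot)=1$ is therefore unique and equicontinuous in $x$. It equals $u(x)$ almost everywhere, and we take it as our version of $u$. The same argument applies to $v$. ∎

Let $A_\lambda=\{\min(\theta_\lambda-r,\,r)\ge\kappa\}$.

**Lemma 2.** *For all $\lambda,\lambda^\dagger\in\Delta_\tau$ and every difference $h$,*
$$\iint h^2\,dP_0\,dP_\lambda\le C\iint_{A_{\lambda^\dagger}}h^2\,dP_0\,dP_\lambda .$$
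*With probability tending to one, the same holds for $\hat P_0\otimes\hat P_\lambda$, simultaneously for all $\lambda$, $\lambda^\dagger$ and $h$.*

*Proof.* Cover $S$ by finitely many small, nonempty, relatively open sets $U$, and cover $T$ similarly by sets $V$. Join $U$ to $V$ if $U\times V\subset A_{\lambda^\dagger}$. By equicontinuity, the covers can be chosen independently of $\lambda^\dagger$ so that $U$ and $V$ are joined whenever $U\times V$ meets $\{\min(\theta_{\lambda^\dagger}-r,\,r)\ge3\kappa\}$.

By Lemma 1, two intersecting sets $U,U'$ have a common neighbor, and every $V$ has a neighbor. Since $S$ is connected, the graph is connected. Every $U$ and $V$ has population mass at least $c$, and empirical mass at least $c/2$ with probability tending to one.

For $h=a(x)-b(y)$, the average of $h^2$ over $U\times V$ is
$$\operatorname{Var}_U(a)+\operatorname{Var}_V(b)+(\bar a_U-\bar b_V)^2 .$$
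The integral over $A_{\lambda^\dagger}$ thus controls every local variance. Along paths in the graph, it also controls all differences of local means. ∎

On $A_\lambda$ we also have
$$\psi_r(\theta_\lambda+t)-\psi_r(\theta_\lambda)-\pi_\lambda t\ge ct^2\qquad(t\in\mathbb R). \tag{C2}$$
Indeed, $\psi_r''\ge2\zeta/D^2$ outside $[-r,r]$. That interval has length at most $2D$ and lies at distance at least $\kappa$ from $\theta_\lambda$.

### C.2 Sampling Estimates and Part (a)

Put $\rho_N=N^{-1/2}$ if $d=3$ and $\rho_N=N^{-1}\log N$ if $d\ge4$. Let $r_0$ be a fixed multiple of $N^{-1/2}$, and let $k$ be a fixed kernel with $|k|\le Cr^{-2}$. Uniformly in $x$,
$$\int_{r<r_0}|k|\,dP_j\le Cr_0^{d-2}\le C\rho_N,\qquad\int_{r\ge r_0}k^2\,dP_j\le CN\rho_N .$$
Bounding the bias and variance gives
$$\int\Big(\int_{r\ge r_0}k\,d\hat P_j-\int k\,dP_j\Big)^2d\hat P_0=O_P(\rho_N). \tag{C3}$$
The same holds with the two samples exchanged. Splitting at $r_0$ also gives
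$$\iint k\,d(\hat P_0-P_0)\,d(\hat P_j-P_j)=O_P(\rho_N), \tag{C4}$$
since the near part has mean absolute value $O(\rho_N)$ and the far part has variance $O(\rho_N/N)$.

Fix $\lambda^\dagger\in\Delta_\tau$, and write $\theta=\theta_{\lambda^\dagger}$ and $\pi=\pi_{\lambda^\dagger}$. For any $\lambda\in\Delta_\tau$, write $\hat\Phi_\lambda=\Phi_{\hat P_0,\hat P_\lambda}$, and take integrals and norms under $\hat P_0\otimes\hat P_\lambda$. On $r\ge r_0$, use convexity, (C2) and Lemma 2. On $r<r_0$, use $\psi_r\ge0$. For every difference $h$, this gives
$$\hat\Phi_\lambda(\theta+h)-\hat\Phi_\lambda(\theta)\le\iint\big(1-\pi\mathbf 1\{r\ge r_0\}\big)h-c\|h\|^2+C\iint_{r<r_0}r^{-2}.$$
Because $h$ is a difference, the first term involves only the row and column integrals of its kernel. By (C1) and (C3), it is at most $\big(O_P(\sqrt{\rho_N})+C|\lambda-\lambda^\dagger|\big)\|h\|$. Hence, uniformly in $\lambda$ and $h$,
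$$\hat\Phi_\lambda(\theta+h)-\hat\Phi_\lambda(\theta)\le-c\|h\|^2+C|\lambda-\lambda^\dagger|^2+O_P(\rho_N). \tag{C5}$$

The same argument for population measures, with $r_0=0$, gives (C5) without its last term. Thus $\theta_\lambda$ is unique, $\|\theta_\lambda-\theta_{\lambda^\dagger}\|\le C|\lambda-\lambda^\dagger|$ in the population norm, and $g$ is Lipschitz.

Taking $\lambda=\lambda^\dagger$ in (C5) and using Theorem 1 gives
$$\hat V(\lambda^\dagger)=\hat\Phi_{\lambda^\dagger}(\theta)+O_P(\rho_N). \tag{C6}$$
By (C4) and the law of large numbers, this converges to $R(P_0,P_{\lambda^\dagger})$. A constant difference $a$ has value at least $a-\zeta a^2\iint r^{-2}dP_0\,dP_{\lambda^\dagger}$. Maximizing over $a$ gives the stated lower bound.

If $f$ is near-optimal at $\lambda$, then (4) and Theorem 1 show that $\theta_f$ maximizes $\hat\Phi_\lambda$ up to $\nu_N+M^{-2}$. So (C5) yields
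$$\|\theta_f-\theta\|^2\le C|\lambda-\lambda^\dagger|^2+C\nu_N+O_P(\rho_N). \tag{C7}$$
It follows that $|s(f)-g(\lambda)|\le C|\lambda-\lambda^\dagger|+o_P(1)$. Letting $\lambda^\dagger$ range over arbitrarily fine finite nets gives $\hat s-g(\hat\lambda)\to0$. Hence $\hat\lambda-\mathcal B(g(\hat\lambda))\to0$, and compactness gives $\operatorname{dist}(\hat\lambda,\mathcal E)\to0$. ∎

### C.3 Part (b)

**Step 1: Symmetry.** At $\lambda^\circ$ both marginals equal $P_0$, so $\theta_{\lambda^\circ}(y,x)$ is also a maximizer. By uniqueness, $\theta_{\lambda^\circ}(x,y)=u^\circ(x)+u^\circ(y)$ for a continuous function $u^\circ$. Thus $g_j(\lambda^\circ)=\int u^\circ dP_0+\int u^\circ dP_j$. Since $\lambda^\circ$ is interior, it belongs to $\mathcal E$ exactly when (5) holds. Otherwise part (a) keeps $\hat\lambda$ away from $\lambda^\circ$.

**Step 2: The Potential Is Not Constant.** Suppose $2u^\circ\equiv a$. Then (C1) forces $a>0$ and
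$$k*p_0=\frac1{2\zeta}\ \text{ on }S,\qquad k(z)=\frac{(a-|z|)_+}{|z|^2}.$$
The Fourier transform of $k$ is bounded and is $O(1/|\omega|)$. For $d\ge4$ this holds because $k\in W^{1,1}$. For $d=3$ it follows from
$$\hat k(\omega)=\frac{4\pi}{|\omega|}\int_0^a(a-r)\frac{\sin(|\omega|r)}r\,dr .$$
Hence $k*p_0\in H^1$. The gradient of a Sobolev function vanishes almost everywhere on a level set, so $\nabla(k*p_0)=0$ almost everywhere on $S$.

Let $k_\epsilon$ be the convolution of $k$ with a radially nonincreasing mollifier. Then $k_\epsilon$ is also radially nonincreasing. Symmetrizing in $x$ and $y$,
$$\int x\cdot\nabla(k_\epsilon*p_0)\,dP_0=\frac12\iint(x-y)\cdot\nabla k_\epsilon(x-y)\,dP_0\,dP_0 .$$
The left side tends to zero, by convergence in $H^1$. The integrand on the right is nonpositive, and its limit is strictly negative on $0<r<a$, a set of positive measure. This contradicts Fatou's lemma.

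**Step 3: Genericity.** Condition (5) is closed in total variation. Suppose it holds, and put $\bar u=\int u^\circ dP_0$. Since $\operatorname{Var}_{P_0}(u^\circ)>0$, we can choose small numbers $c_j$ with $\sum_j\lambda_j^\circ c_j=0$ such that the densities
$$\tilde p_j=p_0\big(1+c_j(u^\circ-\bar u)\big)$$
violate (5). The donors $(1-t)p_j+t\tilde p_j$ still mix to $P_0$ with weights $\lambda^\circ$. They violate (5) for every $t\in(0,1]$, because (5) is an affine condition. They satisfy both assumptions for small $t$, because $c_0$ is continuous in the donors. ∎

## Appendix D: Proof of Theorem 4 (Asymptotic Normality)

Here $\rho_N=N^{-1}\log N$. By (C4), a double empirical average of a kernel bounded by $Cr^{-2}$ equals its linear projection up to $o_P(N^{-1/2})$. The projection is a sum of independent averages of bounded variables. Part (a) therefore follows from (C6) and the classical central limit theorem.

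For part (b), keep $\theta=\theta_{\lambda^\dagger}$ and $\pi=\pi_{\lambda^\dagger}$. Let $f$ be near-optimal at $\lambda$, and put
$$h=\theta_f-\theta,\qquad e=\sqrt{\rho_N}+|\lambda-\lambda^\dagger| .$$
By (C7), $\|h\|\le O_P(1)\,e$. All bounds below are uniform in $(\lambda,f)$. Unmarked double integrals are taken under $\hat P_0\otimes\hat P_\lambda$.

**Step 1: The Singular Weight.** The probability that some treated–donor pair has $r<aN^{-1/2}$ is at most $Ca^dN^{2-d/2}\le Ca^d$. We may therefore truncate at $r_0=aN^{-1/2}$ for a small fixed $a$. In particular, (C3) holds without truncation.

Given either endpoint, $Z=r^{-2}\mathbf 1\{r\ge r_0\}$ satisfies $\mathbb EZ\le C$, $\mathbb EZ^2\le C_a\log N$ and $\mathbb EZ^4\le C_aN^2$. An average of $N$ independent copies thus has fourth central moment at most $C_a/N$. Summing over the $O(N)$ endpoints shows that the largest empirical row or column average of $r^{-2}$ is $O_P(1)$. Since $h$ is a difference,
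$$\iint r^{-2}h^2\le O_P(1)\|h\|^2. \tag{D1}$$

**Step 2: Few Pairs Lie Near a Kink.** Let $G=\big||\theta|-r\big|$, and fix a donor $j$. Let $E$ be either $\{|\theta-r|\le t\}$ or $\{|\theta+r|\le t\}$. Draw $X_1,X_2\sim P_0$ and $Y_1,Y_2\sim P_j$ independently. Two applications of the Cauchy–Schwarz inequality show that all four pairs $(X_i,Y_l)$ lie in $E$ with probability at least $(P_0\otimes P_j)(E)^4$.

The alternating sum of $\theta$ over these pairs vanishes. On this event, the distances $r_{il}=|X_i-Y_l|$ therefore satisfy
$$|r_{11}-r_{12}-r_{21}+r_{22}|\le4t .$$
The product of $r_{11}\pm r_{12}\pm r_{21}\pm r_{22}$ over the eight sign choices is a polynomial of degree eight in the coordinates. It is not identically zero: take $X_1=Y_1$, with $X_1,X_2,Y_2$ not collinear. On our event its absolute value is at most $Ct$.

For a nonzero polynomial of degree eight, the set where its absolute value is at most $t$ has measure $O(t^{1/8})$ in any fixed cube (Carbery and Wright, 2001). Hence $(P_0\otimes P_j)(G\le t)\le Ct^{1/32}$. Since $r^{-2}\in L^{4/3}$, Hölder's inequality gives $\beta\in(0,1)$ with
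$$\iint r^{-2}G^{-2\beta/(1-\beta)}\,dP_0\,dP_j<\infty .$$

Put $w=2\zeta r^{-2}\mathbf 1\{|\theta|>r\}$. Then
$$|\psi_r'(\theta+h)-\pi-wh|\le2\zeta r^{-2}|h|\,\mathbf 1\{G\le|h|\}\le2\zeta r^{-2}|h|^{1+\beta}G^{-\beta}.$$
Hölder's inequality, Markov's inequality and (D1) give
$$\iint|\psi_r'(\theta+h)-\pi-wh|\le O_P(1)\,e^{1+\beta}. \tag{D2}$$

**Step 3: The Adjoint Equation.** Regard $P_{\lambda^\dagger}$ as a law on labelled donor observations $(k,y)$, and allow differences to depend on the label. The proof of Lemma 2 is unchanged. So the form $\iint w\,h_1h_2\,dP_0\,dP_{\lambda^\dagger}$ is coercive on differences. It is also bounded, because $w$ has bounded row and column integrals.

By the Riesz representation theorem, for each $j$ there is a difference $\Theta_j(x,k,y)$ such that, almost everywhere,
$$\int w\Theta_j\,dP_{\lambda^\dagger}=1,\qquad\int w\Theta_j\,dP_0=\frac{\mathbf 1\{k=j\}}{\lambda_j^\dagger}.$$
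The row and column integrals of $w$ are bounded below by Lemma 1. The two applications of Young's inequality used there show that $\Theta_j$ is bounded. Applying (C3) to the rows and columns of $w\Theta_j$ gives
$$\iint w\Theta_jh=\iint h\,d\hat P_0\,d\hat P_j+O_P(1)\,e^2. \tag{D3}$$

**Step 4: Expansion of the Scores.** The derivative of $t\mapsto\hat\Phi_\lambda(\theta_f+t\Theta_j)$ is Lipschitz, with constant at most $C\iint r^{-2}=O_P(1)$. At $t=0$ this function is within $\nu_N+N^{-2}=o(1/N)$ of its supremum. Therefore
$$\iint[1-\psi_r'(\theta+h)]\,\Theta_j=o_P(N^{-1/2}).$$
Combining this with (D2) and (D3),
$$s_j(f)=\iint\theta\,d\hat P_0\,d\hat P_j+\iint(1-\pi)\Theta_j\,d\hat P_0\,d\hat P_\lambda+o_P(N^{-1/2})+O_P(1)\,e^{1+\beta}.$$

Let $\Gamma_{jk}=\iint(1-\pi)\Theta_j(x,k,y)\,dP_0\,dP_k$. By (C1), $\Gamma\lambda^\dagger=0$. The same computation with population measures and $h=\theta_\lambda-\theta$ gives
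$$g(\lambda)=g(\lambda^\dagger)+\Gamma(\lambda-\lambda^\dagger)+O(|\lambda-\lambda^\dagger|^{1+\beta}).$$
This holds at every interior $\lambda^\dagger$, and it shows that $Dg(\lambda^\dagger)=\Gamma$.

Define $\mathbb R^J$-valued kernels $K_k$ and a centered statistic $Z_N$ by
$$(K_k)_j=\theta\,\mathbf 1\{k=j\}+\lambda_k^\dagger(1-\pi)\Theta_j(\cdot,k,\cdot),\qquad Z_N=\sum_{k=1}^J\iint K_k\,\big(d\hat P_0\,d\hat P_k-dP_0\,dP_k\big).$$
As in part (a), $\sqrt NZ_N\Rightarrow\mathcal N(0,\Xi)$, where
$$\Xi=\operatorname{Cov}_{P_0}\Big(\sum_k\int K_k(X,y)\,dP_k(y)\Big)+\sum_k\operatorname{Cov}_{P_k}\Big(\int K_k(x,Y)\,dP_0(x)\Big). \tag{D4}$$

**Step 5: The Weights.** We have $\rho_N^{(1+\beta)/2}=o(N^{-1/2})$ and $\hat\lambda\to\lambda^\dagger$. The expansion of the scores passes to convex combinations of critics, so
$$\hat s=g(\lambda^\dagger)+\Gamma(\hat\lambda-\lambda^\dagger)+Z_N+o_P\big(N^{-1/2}+|\hat\lambda-\lambda^\dagger|\big).$$
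With probability tending to one, $\hat\lambda$ is interior. Then
$$\Pi(\hat s+\eta\log\hat\lambda)=0=\Pi\big(g(\lambda^\dagger)+\eta\log\lambda^\dagger\big).$$
Subtracting these equations gives $H(\hat\lambda-\lambda^\dagger)=-\Pi Z_N+o_P(N^{-1/2}+|\hat\lambda-\lambda^\dagger|)$. Since $H$ is invertible,
$$\hat\lambda-\lambda^\dagger=-H^{-1}\Pi Z_N+o_P(N^{-1/2}),$$
which proves part (b). ∎
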